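# Learning Mixtures of Recursive Inversion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a mixture of any fixed number of recursive inversion models can be learned from sampled permutations in polynomial time. Each component has its own unknown tree, reference permutation and parameters. No assumption is made about separation, parameter size or mixing weights, and the output is a mixture of the same form. The proof rests on a rigidity property: a recursive inversion model is determined by the pairs of items that can be brought together cheaply in a single typical permutation.

## 1 Introduction

The *recursive inversion model* (RIM) of Meek and Meilă (2014) generates a permutation by merging sublists along a binary tree. It describes hierarchical preferences with $n-1$ parameters and has a closed-form normalization constant. Meek and Meilă search for the tree by simulated annealing, without a guarantee, and suggest mixtures of RIMs as a model for multi-modal data. This class contains mixtures of Mallows and generalized Mallows models and, as limits, the mixtures of series-parallel partial orders of Mannila and Meek (2000). Mixtures of a fixed number of Mallows models, in which each component has one real parameter and no hierarchy, can be learned in polynomial time (Liu & Moitra, 2018).

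In this paper we give a polynomial-time algorithm for the whole class. Separating one component from the others requires conditioning on rare events, and the conditioning can hide many of that component's parameters. We prove that the parameters that remain visible determine the distribution, although the tree is unknown and need not be identifiable.

## 2 Recursive Inversion Models and Their Mixtures

Let $E$ be a set of $n\ge2$ items. We write $a<_\pi b$ if $a$ precedes $b$ in the permutation $\pi$, and $u^+=\max(u,0)$. An antisymmetric real matrix $\theta$ defines the *inversion model* (Babington Smith, 1950)

$$P_\theta(\pi)=\frac1{Z(\theta)}\exp\Big(-\sum_{a<_\pi b}\theta_{ba}^+\Big).$$

For any two permutations,

$$\frac{P_\theta(\pi')}{P_\theta(\pi)}=\exp\Big(-\sum_{a<_\pi b,\ b<_{\pi'}a}\theta_{ab}\Big).\tag{1}$$

Consider a binary tree with leaf set $E$, and let $L_i,R_i$ be the leaves of the left and right subtrees of an internal vertex $i$. We call $\theta$ a *RIM matrix*, and $P_\theta$ a RIM, if for some such tree $\theta_{ab}$ takes a single value $\theta_i$ on each $L_i\times R_i$. Exchanging children where necessary, we take all $\theta_i\ge0$. The left-to-right order of the leaves is then the *reference permutation*, and a pair is *inverted* in $\pi$ if $\pi$ orders it the other way.

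Meek and Meilă (2014, Proposition 1) show that

$$Z(\theta)=\prod_i G(|L_i|,|R_i|;e^{-\theta_i}),\tag{2}$$

where the Gaussian polynomial $G(l,r;q)$ is the generating function of the integer partitions that fit in an $l\times r$ box. So a RIM can be evaluated in polynomial time. It can also be sampled in polynomial time: when $l$ and $r$ items remain in a merge, the next comes from the left with probability $G(l-1,r;q)/G(l,r;q)$.

If $a\in L_i$, $b\in R_i$ and $y\notin L_i\cup R_i$, then $\theta_{ay}=\theta_{by}$. Consequently, any three distinct items satisfy

$$\theta_{ay}=\theta_{by}\quad\text{or}\quad\theta_{ay}=\theta_{ab}\quad\text{or}\quad\theta_{yb}=\theta_{ab}.\tag{3}$$

A RIM matrix remains one when it is restricted to a subset of $E$, or when its entries are clipped to an interval $[-B,B]$.

**Example:** Take two chains $a_1,\dots,a_m$ and $b_1,\dots,b_m$, each held in order by very large parameters, and merge them with parameter $0$. By (1), $\theta_{ab}$ is the log-odds of the two orders of $a,b$ given that they are adjacent. However, $a_1$ and $b_m$ are adjacent with exponentially small probability. The pairs $\{a_1,b_2\}$ and $\{a_2,b_1\}$ are each adjacent with constant probability, but essentially never at the same time. If we condition on one of them to isolate a component of a mixture, we cannot observe the other.

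The *load* of an item is the total penalty of the inversions that involve it:

$$H_a(\pi)=\sum_{y<_\pi a}\theta_{ay}^++\sum_{y>_\pi a}\theta_{ya}^+ .$$

Loads are logarithmic, whatever the depth of the tree and the size of the parameters.

**Proposition 1** *For every RIM and every $t$, $P_\theta(\max_a H_a>t)\le n^2e^{-t}$.*

**Proof** Multiplying by $e^{H_a}$ cancels every penalty involving $a$. Hence $\mathbb E\,e^{H_a}=nZ(\theta|_{E\setminus\{a\}})/Z(\theta)$. This is at most $n$ by (2), because $G(l,r;q)$ is nondecreasing in $l$ and $r$. Apply Markov's inequality and a union bound. ∎

## 3 Estimating Mixtures of Recursive Inversion Models

The data $\mathcal D$ are independent permutations from $M=\sum_{c=1}^k w_cP_{\theta^c}$. We write $\mathrm{TV}$ for total variation distance and let $0<\varepsilon\le1/2$. Running times count arithmetic operations, including $\exp$ and $\ln$.

**Theorem 1** *There is an algorithm that, for every mixture $M$ of $k$ RIMs, uses $(kn/\varepsilon)^{O(k^2)}$ samples and $(kn/\varepsilon)^{O(k^6)}$ time, and with probability at least $1-\varepsilon$ outputs a mixture $\hat M$ of $k$ RIMs with $\mathrm{TV}(M,\hat M)\le\varepsilon$.*

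The bounds do not depend on the parameters. By continuity, the theorem therefore also covers infinite parameters, and so mixtures of uniform distributions on the linear extensions of series-parallel orders.

We derive Theorem 1 from a result about individual components. In it, the other components need not be RIMs. They may, for instance, be products of RIMs.

**Theorem 2** *Let $M$ be a mixture of $k$ arbitrary inversion models. Algorithm* LISTSEARCH *uses $(n/\varepsilon)^{O(k^2)}$ samples and $(n/\varepsilon)^{O(k^5)}$ time to output a list of RIMs. With probability at least $1-\varepsilon$, every component that is a RIM and has weight at least $\varepsilon$ is within total variation distance $\varepsilon$ of a member of the list.*

Section 3.1 finds a set of pairs whose parameters determine a RIM. Section 3.2 builds a tree from estimates of these parameters. Section 3.3 obtains the estimates from the mixture, given a short hint, and Section 3.4 tries all hints. Throughout,

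$$\Lambda=2+\ln(4n^2/\varepsilon),\qquad B=10\Lambda,\qquad \gamma=\varepsilon/(2n^2).$$

Note that $2n\gamma\le1$. A bar denotes clipping to $[-B,B]$.

### 3.1 Identifiability from one permutation

Fix a RIM matrix $\theta$ and its tree. A permutation is *tame* if all its loads are at most $\Lambda-1$. Fix a tame $\pi$, and name the items $1,\dots,n$ by their positions in $\pi$. For an item $a$ and a position $t\in\{0,\dots,n+1\}\setminus\{a\}$, define

$$\mathrm{cost}(a,t)=\sum_{a<y<t}\theta_{ay}^+\quad(t>a),\qquad \mathrm{cost}(a,t)=\sum_{t<y<a}\theta_{ya}^+\quad(t<a).$$

We say that $a$ *$\lambda$-reaches* $t$ if $\mathrm{cost}(a,t)\le\lambda$. Considering the first position that is not reached gives the following fact.

> **Exit rule.** If $a$ does not $\lambda$-reach $t$, then the items between $a$ and $t$ that $a$ does $\lambda$-reach already contribute more than $\lambda$ to $\mathrm{cost}(a,t)$.

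The left and right *ends* of an item are the smallest and largest positions that it $7\Lambda$-reaches. Given $W\subseteq E$, the *test pairs* are:

- **(T1)** $\{b,y\}$, where $b\notin W$ and $b$ $8\Lambda$-reaches $y$;
- **(T2)** $\{x,b\}$, where $x\in W$, the item $b\notin W$ lies strictly between $x$ and an end $t$ of $x$, and $b$ $8\Lambda$-reaches $t$;
- **(T3)** $\{x,y\}$, where $x\in W$ and the item $y$ is in $W$ or is an end of $x$.

The set $W$ will hold the few items that are tied up in separating the components. Given a second RIM matrix $\theta'$, on any tree, we say that $\{a,b\}$ *agrees* if $|\bar\theta_{ab}-\theta'_{ab}|\le\gamma$.

**Proposition 2** *For any tame $\pi$ and any $W$, if all test pairs agree, then $\mathrm{TV}(P_\theta,P_{\theta'})\le\varepsilon$.*

The proposition follows from the next three lemmas. Clipping does not change tameness, the penalties in a tame permutation, or $\lambda$-reach for $\lambda<B$. In their proofs we therefore write $\theta_{ab}$ for $\bar\theta_{ab}$. By *symmetry* we mean reversing all permutations, negating all matrices and mirroring the trees. This preserves loads and exchanges left with right.

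**Lemma 1** *If all test pairs agree, then $\{a,b\}$ agrees whenever $a$ $7\Lambda$-reaches $b$.*

**Proof** By (T1), (T3) and symmetry, it suffices to treat $\{x,b\}$ with $x\in W$ and $x<b<t$, where $t$ is the right end of $x$. For such $b$ put $s_b=\theta_{xb}+\theta'_{xb}$, and call $b$ *bad* if $\{x,b\}$ does not agree. The definition of $t$ and the bound on the load of $x$ give

$$\sum_{x<y<t}(|\theta_{xy}|+2\gamma)\le8\Lambda .$$

A bad $b$ is outside $W$ and $8\Lambda$-reaches neither $x$ nor $t$. By the exit rule, it $8\Lambda$-reaches items $y,z$ with $x<y<b<z<t$ and

$$\theta_{yb}>|\theta_{xy}|+2\gamma,\qquad\theta_{bz}>|\theta_{xz}|+2\gamma.\tag{4}$$

Both $\{y,b\}$ and $\{b,z\}$ agree, by (T1).

We claim that if $b$ is bad while $\{x,u\}$ and $\{u,b\}$ agree, then

$$\theta_{xu}+\theta_{ub}\ \text{ is within $2\gamma$ of $0$ or within $\gamma$ of $s_b$.}\tag{5}$$

Apply (3) to $(x,b,u)$ in both matrices. If the first alternative holds in either matrix, the sum is within $2\gamma$ of $0$. The second cannot hold in both, nor can the third, because $b$ is bad. If the second holds in one matrix and the third in the other, the sum is within $\gamma$ of $s_b$.

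Suppose a bad item exists. The first one has $s_b>0$, by (4) and (5) with $u=y$. Now let $b$ be the last bad item with $s_b>0$, and take $z$ as in (4). Since $\theta_{xz}+\theta_{zb}<-2\gamma$, (5) shows that $z$ is bad.

Apply (3) to $(x,b,z)$. In $\theta$, (4) excludes the first alternative, and each of the others gives $\theta_{xb}\le\theta_{xz}$. In $\theta'$ we have $\theta'_{bz}>|\theta_{xz}|$, and there are three cases.

- If $\theta'_{xz}=\theta'_{bz}$, then $s_z>0$.
- If $\theta'_{xz}=\theta'_{xb}$, then $s_z\ge s_b>0$.
- If $\theta'_{xb}=-\theta'_{bz}$, then $s_b\le\theta_{xz}-\theta'_{bz}<0$.

Each case contradicts the choice of $b$. ∎

The next lemma carries agreement from $\pi$ to every other tame permutation.

**Lemma 2** *Suppose $\{a,b\}$ agrees whenever $a$ $7\Lambda$-reaches $b$ in $\pi$. Then every pair that is adjacent in a tame permutation $\sigma$ agrees.*

**Proof** In this proof, "reach" means $7\Lambda$-reach in $\pi$. Consider a vertex of the tree of $\theta$, with leaf sets $L,R$ and parameter $\alpha\ge0$. Put $h=\lfloor\Lambda/\alpha\rfloor$, or $h=n$ if $\alpha=0$. Then $h\alpha\le\Lambda$. Since $2n\gamma\le1$, in a tame permutation

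$$\text{at most $h$ items contribute $\alpha-2\gamma$ or more to any one load.}\tag{6}$$

In particular, an item of $R$ precedes at most $h$ items of $L$, and an item of $L$ follows at most $h$ items of $R$.

Let $L^\pi$ be the last $4h+1$ items of $L$ in $\pi$, and $R^\pi$ the first $4h+1$ items of $R$ in $\pi$, taking the whole set if it is smaller. Define $L^\sigma,R^\sigma$ in the same way from $\sigma$, with $h+1$ in place of $4h+1$. Put $L^*=L^\pi\cup L^\sigma$ and $R^*=R^\pi\cup R^\sigma$. By (6), $L^*\times R^*$ contains every pair of $L\times R$ that is inverted in $\pi$, inverted in $\sigma$, or adjacent in $\sigma$.

It suffices to show that all pairs in $L^*\times R^*$ agree. We use induction from the leaves upward. A pair that $\pi$ and $\sigma$ order differently is inverted in one of them. So by the induction hypothesis, such a pair agrees if it lies within $L$ or within $R$.

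Suppose $(a,b)\in L^*\times R^*$ does not agree, and choose it with $|a-b|$ minimal. Put $\alpha'=\theta'_{ab}$. Let $L'\ni a$ and $R'\ni b$ be the two leaf sets at the vertex that separates $a$ from $b$ in the tree of $\theta'$. Call an item *inner* if it lies strictly between $a$ and $b$ in $\pi$, and define

$$Y_a=\{y\in L^*\text{ inner}:\{a,y\}\text{ agrees}\},\qquad Y_b=\{z\in R^*\text{ inner}:\{z,b\}\text{ agrees}\}.$$

For $y\in Y_a$, the pair $\{y,b\}$ agrees by minimality, so $y\notin L'$. If also $y\notin R'$, then $\theta'_{ay}=\theta'_{by}$. This argument and its mirror image give

$$y\in Y_a:\quad|\theta_{ay}+\alpha|\le2\gamma,\quad\text{or}\quad y\in R'\text{ and }|\theta_{ay}-\alpha'|\le\gamma;\tag{7}$$

$$z\in Y_b:\quad|\theta_{zb}+\alpha|\le2\gamma,\quad\text{or}\quad z\in L'\text{ and }|\theta_{zb}-\alpha'|\le\gamma.\tag{8}$$

Suppose the first alternative fails for some $y$ and for some $z$. Then $\theta_{yz}=\alpha$ and $\theta'_{yz}=-\alpha'$, so minimality gives $|\alpha+\alpha'|\le\gamma$. But then the first alternative holds for $y$ after all. By symmetry we may therefore assume that

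$$|\theta_{ay}+\alpha|\le2\gamma\quad\text{for all }y\in Y_a.\tag{9}$$

We now show that one of $a,b$ reaches the other, which is a contradiction. By the exit rule, we only need to add up the contributions of the inner items that are reached. An inner item outside $L\cup R$ contributes to $\mathrm{cost}(a,b)$ exactly what it contributes to $H_b(\pi)$. These items thus contribute at most $\Lambda-1$ in total, and the same holds for $\mathrm{cost}(b,a)$.

*Case $b<a$.* Inner items of $R$ contribute nothing to $\mathrm{cost}(a,b)$. There are at most $h$ inner items of $L$, all in $L^\pi$. Those that $a$ reaches lie in $Y_a$ and contribute at most $\alpha+2\gamma$ each. The total is at most $2\Lambda$, so $a$ reaches $b$.

*Case $a<b$.* Suppose first that $a\notin L^\pi$, so that $a\in L^\sigma$. Then $L^\pi$ has $4h+1$ items, all following $a$ in $\pi$. At most $h$ of them follow $b$ in $\pi$, and at most $h$ follow $a$ in $\sigma$. The others, at least $2h+1$ in number, are inner and lie in $Y_a$ by the induction hypothesis. By (9), each contributes at least $\alpha-2\gamma$ to $H_a(\pi)$, contradicting (6).

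So $a\in L^\pi$. Hence there are at most $4h$ inner items of $L$, all in $L^\pi$. If $b\in R^\pi$, the inner items of $R$ contribute at most $4h\alpha\le4\Lambda$ to $\mathrm{cost}(a,b)$. Those of $L$ that $a$ reaches contribute at most $2\gamma$ each, by (9). The total is at most $5\Lambda$, so $a$ reaches $b$.

It remains to treat $b\in R^\sigma\setminus R^\pi$. The count made above gives $2h+1$ items of $Y_b$ that precede $b$ in $\pi$ and follow it in $\sigma$. By (6) applied to $H_b(\pi)$, at most $h$ of them satisfy the first alternative in (8). So $h+1$ of them contribute at least $\alpha'-\gamma$ to $H_b(\sigma)$, and (6) forces $\alpha'<\alpha$. By (8), $\theta_{zb}\le\alpha+2\gamma$ for all $z\in Y_b$.

The inner items that $b$ reaches now contribute to $\mathrm{cost}(b,a)$ as follows.

- Items outside $L\cup R$ contribute at most $\Lambda-1$.
- Items of $L$ contribute at most $4\Lambda$.
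- Items of $R$ that follow $b$ in $\sigma$ contribute at most $H_b(\sigma)\le\Lambda-1$.
- Items of $R$ that precede $b$ in $\sigma$ number at most $h$. They lie in $R^\sigma$, hence in $Y_b$, and contribute at most $\Lambda+1$.

The total is less than $7\Lambda$, so $b$ reaches $a$. ∎

**Lemma 3** *If every pair that is adjacent in some tame permutation agrees, then $\mathrm{TV}(P_\theta,P_{\theta'})\le\varepsilon$.*

**Proof** Let $\pi_0,\pi_0'$ be the reference permutations of $\theta,\theta'$. We first show that any $\sigma$ whose $\theta'$-loads are at most $\Lambda-2$ is tame for $\theta$.

Go from $\pi_0$ to $\pi'_0$, and then to $\sigma$, by two shortest sequences of adjacent swaps. A swap $ab\to ba$ adds $\theta_{ab}$ to the $\theta$-loads of $a$ and $b$. If the current permutation is tame, then $\theta_{ab}\le\theta'_{ab}+\gamma$. In the first sequence every $\theta'_{ab}$ is nonpositive. In the second they are nonnegative, and those involving a given item sum to its $\theta'$-load in $\sigma$. The $\theta$-loads start at $0$, and each item takes part in fewer than $2n$ swaps. By induction, no $\theta$-load ever exceeds $\Lambda-2+2n\gamma\le\Lambda-1$.

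By Proposition 1, both models therefore give the tame set probability at least $1-n^2e^{2-\Lambda}=1-\varepsilon/4$.

A tame permutation can be sorted to $\pi_0$ by fewer than $n^2/2$ adjacent swaps, none of which increases a load. By (1), each swap changes $\ln(P_\theta/P_{\theta'})$ by at most $\gamma$. So this function varies by at most $n^2\gamma=\varepsilon/2$ on the tame set, and the two models conditioned on that set are within distance $\varepsilon/2$. Removing the conditioning adds at most $2\cdot\varepsilon/4$. ∎

### 3.2 Structure estimation from intervals is tractable

Proposition 2 holds for every RIM matrix that agrees on the test pairs. It is enough to find any one of them.

**Proposition 3** *Given closed bounded intervals $I_{ab}=-I_{ba}$, Algorithm* STRUCTBYINTERVALS *finds, in time $O(n^5)$, a RIM matrix with $\theta'_{ab}\in I_{ab}$ for all pairs, if one exists.*

---

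**Algorithm 1** STRUCTBYINTERVALS$(S)$, initially called with $S=E$

1. If $|S|=1$, return a leaf.
2. For each left endpoint $u$ of an interval, form the directed graph on $S$ with an arc $a\to b$ whenever $u\notin I_{ab}$.
3. Choose a $u$ whose graph is not strongly connected, and a nonempty $L\subsetneq S$ that no arc leaves. If there is none, fail.
4. Return a vertex with parameter $u$ and subtrees STRUCTBYINTERVALS$(L)$ and STRUCTBYINTERVALS$(S\setminus L)$. If $u<0$, exchange the subtrees and negate $u$.

---

**Proof** Any output satisfies the constraints. If a solution exists, its restriction to any $S$ with $|S|\ge2$ has a root split. The intervals across this split have a common point, so they all contain the largest of their left endpoints. Step 3 therefore succeeds, whatever choices were made earlier. Each of the $O(n)$ calls examines $O(n^2)$ graphs of size $O(n^2)$. ∎

### 3.3 Estimating the parameters of one component

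Assume that $\theta=\theta^1$ is a RIM matrix and that $w_1\ge\varepsilon$. Tameness and reach refer to $\theta$. Put

$$\eta=\frac{\gamma}{14k^2},\qquad\kappa=\frac{\eta\,e^{-(k+1)B}}4,\qquad\delta=\frac{e^{-(k+1)B}}{4k\,n^{4k+2}},\qquad\zeta=\frac{\varepsilon\delta\kappa^k}{4k}.$$

Let $\phi(u)=1/(1+e^{-u})$. On $J=[-(k+1)B,(k+1)B]$ we have $\phi'\ge\kappa/\eta$.

A *pattern* of length $m$ starts from the partition of $E$ into single items and makes $m$ *joins*. The $s$-th join replaces two current blocks $A_s,A'_s$ by their union. A permutation *fits* the pattern if each of these unions occupies consecutive positions. We denote this event by $F$. On $F$, let $\xi_s$ be the indicator that $A_s$ precedes $A_s'$. There are at most $kn^{2k}$ patterns of length between $1$ and $k$.

**Proposition 4** *Under $P_{\theta^c}(\cdot\mid F)$, the bits $\xi_s$ are independent, with means $p_s^c=\phi\big(\sum_{a\in A_s,\,b\in A'_s}\theta^c_{ab}\big)$.*

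**Proof** A permutation in $F$ is specified by freely choosing the bits and an order of the final blocks. The order of any two items depends only on one bit, or only on the order of the final blocks. The probability therefore factors, and (1) gives the odds of each bit. ∎

A *probe* is a pattern of length $m\le k$ together with multiples $g_1,\dots,g_{m-1}$ of $\zeta$ in $[0,1]$. Put

$$T=\mathbf 1_F\prod_{s<m}(\xi_s-g_s).$$

The *value* of the probe is the empirical mean of $T\xi_m$ divided by that of $T$, or $0$ if the latter vanishes. The data are *accurate* if, for every probe, both empirical means are within $\zeta$ of their expectations.

Each of the first $m-1$ joins can remove one component. The sign condition in the next lemma prevents the remaining components from cancelling one another.

**Lemma 4** *Suppose the data are accurate and $P_\theta(F)\ge\delta$. Let $c_1,\dots,c_{m-1}\ne1$ be components, and call all the others* kept. *Suppose that for each $s<m$ the differences $p_s^d-p_s^{c_s}$ have the same sign for all kept $d$, and that $|p_s^1-p_s^{c_s}|\ge\kappa$. Let $g_s$ be $p_s^{c_s}$ rounded down to a multiple of $\zeta$. Then the value of the probe is within $\kappa$ of a convex combination of the $p_m^d$ with $d$ kept.*

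**Proof** Without rounding, Proposition 4 gives $\mathbb E\,T=\sum_dv_d$ and $\mathbb E\,T\xi_m=\sum_dv_dp^d_m$, where

$$v_d=w_dP_{\theta^d}(F)\prod_{s<m}(p_s^d-p_s^{c_s}).$$

Only kept components contribute, and their $v_d$ have a common sign. So the ratio is a convex combination, and $|\mathbb E\,T|\ge v:=\varepsilon\delta\kappa^{k-1}$. Rounding and sampling change the numerator and the denominator by at most $k\zeta=\kappa v/4$ each. The ratio changes by at most $2k\zeta/(v/2)=\kappa$. ∎

We next supply patterns with $P_\theta(F)\ge\delta$. A *forward move* of $\pi$ chooses at most $k+1$ items. It puts each chosen $a$ into the gap of $\pi$ just before a position $t_a>a$ that $a$ $9\Lambda$-reaches. Items put into the same gap may be ordered arbitrarily. *Backward moves* are defined symmetrically. Call $\pi$ *good* if it is tame, and every pattern of length at most $k$ that is fitted after a forward or backward move has $P_\theta(F)\ge\delta$.

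**Lemma 5** *$P_\theta(\pi\text{ is good})\ge1/2$.*

**Proof** If a forward move reverses a pair $a<y$, then $a$ was chosen and $y<t_a$. This uses the fact that all chosen items travel in the same direction. By (1), the result $\pi'$ satisfies $P_\theta(\pi')\ge e^{-(k+1)B}P_\theta(\pi)$. The same holds for backward moves.

A given $\pi'$ arises from at most $n^{2k+2}$ permutations $\pi$. Summing over the patterns with $P_\theta(F)<\delta$, the probability that $\pi$ can be moved to fit one of them is at most $kn^{2k}\cdot n^{2k+2}e^{(k+1)B}\delta=1/4$. By Proposition 1, $\pi$ fails to be tame with probability at most $1/4$. ∎

**Proposition 5** *There is a set of $(n/\varepsilon)^{O(k^5)}$ hints, depending only on $n,k,\varepsilon$, and a procedure that computes intervals $I_{ab}=-I_{ba}$ from a hint, a permutation $\pi$ and $\mathcal D$, in time polynomial in $n,k,|\mathcal D|$. If $\pi$ is good and the data are accurate, then for some hint and some $W$, every $I_{ab}$ contains $\bar\theta_{ab}$ and the interval of every test pair has length $\gamma$.*

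**Proof** We describe the correct hint together with the procedure that uses it. Steps 2–4 treat the forward direction, and are also carried out in mirror image.

*Step 1: choosing $W$.* Call $(a,b)$ a *forward pair* if $a<b$ and $a$ $9\Lambda$-reaches $b$. Let $\Gamma_c$ be the set of forward pairs with $|\bar\theta^c_{ab}-\bar\theta_{ab}|>\eta$.

Start with $W_0=\emptyset$ and all components marked *far*. Suppose that for some far $c$, the set $\Gamma_c$ does not contain $4k$ disjoint pairs avoiding $W_0$. Then take a maximal disjoint family of such pairs, add their items to $W_0$, and mark $c$ *near*. Repeat for as long as possible. At the end $|W_0|\le8k^2$, component $1$ is near, and

$$|\bar\theta^d_{ab}-\bar\theta_{ab}|\le\eta\quad\text{for all near $d$ and all forward pairs avoiding }W_0.\tag{10}$$

For each far $c$ choose two pairs of $\Gamma_c$, its *anchors*, so that all anchors are disjoint and avoid $W_0$. A greedy choice succeeds because the earlier anchors contain fewer than $4k$ items. Repeat the construction in the backward direction. Let $W$ consist of both sets $W_0$ and the items of all anchors, so that $|W|\le24k^2$. The hint lists $W$, the anchors, and the ends of each item of $W$.

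Let $(a,b)$ be an anchor of $c$. By (10), $\bar\theta^d_{ab}$ is within $\eta$ of $\bar\theta_{ab}$ for every near $d$, whereas $\bar\theta^c_{ab}$ is not. So joining $\{a\}$ and $\{b\}$ meets the conditions of Lemma 4 for removing $c$, provided that all kept components are near. The hint lists the corresponding numbers $g_s$.

*Step 2: pairs outside $W$.* For $|o|\le kB$, let $\psi_o(p)$ be the $u\in[-B,B]$ for which $\phi(u+o)$ is closest to $p$. This function is nondecreasing and satisfies $\psi_o(\phi(u))=\overline{u-o}$. Changing $p$ by at most $\kappa$ changes it by at most $\eta$.

Let $(a,b)$ be a forward pair avoiding $W$. Use the pattern that joins one anchor of each far component and then joins $\{a\}$ and $\{b\}$. It is fitted after the forward move that puts the first item of each of these pairs just before the second. Hence $P_\theta(F)\ge\delta$. Let $\hat\theta_{ab}=-\hat\theta_{ba}$ be $\psi_0$ of the value of the probe. Lemma 4 and (10) give

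$$|\hat\theta_{ab}-\bar\theta_{ab}|\le2\eta.\tag{11}$$

*Step 3: pairs with one item in $W$.* Let $x\in W$, and let $t$ be either $x$ itself or the right end of $x$. Put

$$U=\{b\notin W: b<t\text{ and $b$ $9\Lambda$-reaches }t\}.$$

We estimate $\bar\theta_{xb}$ for all $b\in U$. Two members $b<b'$ of $U$ form a forward pair. They satisfy $\theta_{bb'}\le9\Lambda$ because $b$ reaches past $b'$, and $\theta_{bb'}\ge-\Lambda$ because $\pi$ is tame. No clipping occurs in (10) for this pair, so

$$|\theta^d_{bb'}-\theta_{bb'}|\le\eta\quad\text{for all near $d$ and distinct }b,b'\in U.\tag{12}$$

Near components may still differ on pairs that contain $x$. Put $\Delta^c_b=|\bar\theta^c_{xb}-\bar\theta_{xb}|$. Start with $X=\emptyset$, $\rho=0$ and no component kept. Suppose some near $c$ that is not yet kept has fewer than $k$ items $b\in U\setminus X$ with $\Delta_b^c>\rho+3k\eta$. Then add these items to $X$, keep $c$, and increase $\rho$ by $3k\eta$. Repeat for as long as possible.

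At the end, component $1$ is kept, $|X|\le k^2$ and $\rho\le3k^2\eta$. Every kept $d$ has $\Delta^d_b\le\rho$ on $U\setminus X$. For the other near components $c_1,\dots,c_r$, we can choose distinct $j_1,\dots,j_r\in U\setminus X$ with $\Delta^{c_s}_{j_s}>\rho+3k\eta$. The hint lists $X$ and the $j_s$. For each of these items $b$, it also gives $\bar\theta_{xb}$ rounded to a multiple of $\eta$, which serves as the estimate.

For any other $b\in U$, use the following pattern, which has length at most $k$.

1. For each far component, join one of its anchors that does not contain $x$.
2. For $s=1,\dots,r$, join $\{x,j_1,\dots,j_{s-1}\}$ and $\{j_s\}$.
3. Join $\{x,j_1,\dots,j_r\}$ and $\{b\}$.

To fit it by a forward move, put $b,j_r,\dots,j_1$, in this order, into the gap before $t$. If $t\ne x$, put $x$ there too, directly after them. Move the first item of each anchor just before the second, placing it last if the gap is shared. At most $k+1$ items move, so $P_\theta(F)\ge\delta$.

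We check that the join of $j_s$ meets the conditions of Lemma 4 for removing $c_s$. By (12), its log-odds in a near component $d$ is within $k\eta$ of $\theta^d_{xj_s}+o$, where $o=\sum_{i<s}\theta_{j_ij_s}$ and $|o|\le kB$. Suppose that $\bar\theta^{c_s}_{xj_s}>\bar\theta_{xj_s}+\rho+3k\eta$; the opposite sign is handled in the same way. Put $u=\bar\theta_{xj_s}+\rho+k\eta+o$. The log-odds is at most $u$ in every kept component, and at least $u+k\eta$ in $c_s$. Since $[u,u+k\eta]\subseteq J$, both conditions hold. The numbers $g_s$ do not depend on $b$, and the hint lists them.

Finally, compute $\hat o=\sum_s\hat\theta_{j_sb}$ by Step 2, and let $\hat\theta_{xb}=-\hat\theta_{bx}$ be $\psi_{\hat o}$ of the value of the probe. By (11) and (12), the log-odds of the last join in a kept component $d$ is within $3k\eta$ of $\theta^d_{xb}+\hat o$. Lemma 4 gives

$$|\hat\theta_{xb}-\bar\theta_{xb}|\le\rho+3k\eta+\eta\le7k^2\eta=\gamma/2.\tag{13}$$

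*Step 4: deciding which estimates to use.* The formulas in Steps 2 and 3 can be evaluated for any items outside $W$. They are guaranteed only under the reach conditions, which the procedure checks as follows.

For each $b\notin W$, scan $y=b+1,\dots,n+1$, and *accept* $y$ as long as

$$\sum_{b<z<y}\hat\theta_{bz}^+\le8\Lambda+1.$$

Here $\hat\theta_{bz}$ comes from Step 2 if $z\notin W$, and from Step 3 with $x=t=z$ otherwise. By induction on $y$, using (11) and (13), each term of the sum has error at most $\gamma/2$ and $b$ $9\Lambda$-reaches every accepted position. For the same reason, every position to the right of $b$ that $b$ $8\Lambda$-reaches is accepted.

Use $\hat\theta_{by}$ for every accepted item $y$. Whenever the right end $t$ of some $x\in W$ is accepted for $b$, use the estimate $\hat\theta_{xb}$ from Step 3 for this $t$. Together with the backward direction, this covers (T1) and (T2). For (T3), the hint gives the entries of $\bar\theta$ rounded to multiples of $\eta$.

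Every estimate used has error at most $\gamma/2$. Let $I_{ab}$ be the interval of radius $\gamma/2$ around any estimate used for the pair, or $[-B,B]$ if there is none.

*Step 5: counting hints.* Step 3 is carried out for $O(k^2)$ choices of $(x,t)$. A hint therefore consists of $O(k^4)$ positions and rounded entries of $\bar\theta$, together with $O(k^3)$ multiples of $\zeta$ in $[0,1]$. Since $B/\eta\le(n/\varepsilon)^{O(k)}$ and $1/\zeta\le(n/\varepsilon)^{O(k^2)}$, there are $(n/\varepsilon)^{O(k^5)}$ hints. ∎

### 3.4 A search algorithm

---

**Algorithm 2** LISTSEARCH

**Input** data $\mathcal D$, number of components $k$, accuracy $\varepsilon$

**for** each of the first $\lceil2\varepsilon^{-1}\ln(2k/\varepsilon)\rceil$ permutations $\pi$ in $\mathcal D$, and each hint, **do**

1. Compute the intervals of Proposition 5.
2. Run STRUCTBYINTERVALS. If it succeeds, add its output to the list.

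**Output** the list

---

**Proof of Theorem 2** There are at most $kn^{2k}(1+1/\zeta)^k$ probes, and $|T|\le1$. By Hoeffding's inequality, $(n/\varepsilon)^{O(k^2)}$ samples are accurate with probability at least $1-\varepsilon/2$.

Consider a RIM component of weight at least $\varepsilon$. By Lemma 5, each observation is good for it with probability at least $\varepsilon/2$. So with probability at least $1-\varepsilon/2$, the loop visits a good permutation for every such component.

Suppose both events occur, and let $\theta$ be the matrix of one such component. For a good $\pi$ and the correct hint, the RIM matrix $\bar\theta$ satisfies all the interval constraints. By Proposition 3, the algorithm finds a RIM matrix $\theta'$ that also satisfies them. All test pairs then agree, and Proposition 2 gives $\mathrm{TV}(P_\theta,P_{\theta'})\le\varepsilon$. The running time follows from the number of hints. ∎

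**Proof of Theorem 1** Run LISTSEARCH with accuracy $\varepsilon'=\varepsilon/(20k)$. As candidates, take all mixtures of $k$ list members whose weights are multiples of $1/\lceil1/\varepsilon'\rceil$. There are $K\le(kn/\varepsilon)^{O(k^6)}$ candidates.

If LISTSEARCH succeeds, some candidate $Q^*$ satisfies $\mathrm{TV}(Q^*,M)\le\varepsilon/6$. Indeed, replacing the components of weight at least $\varepsilon'$ by their approximations costs at most $\varepsilon'$. Replacing the others arbitrarily costs at most $k\varepsilon'$, and so does rounding the weights.

We select a candidate by the minimum distance method (Yatracos, 1985). Let $\mathcal A$ consist of the sets $\{\pi:Q(\pi)>Q'(\pi)\}$ for pairs of candidates, and put $d(Q)=\max_{A\in\mathcal A}|Q(A)-M(A)|$. Candidates can be evaluated and sampled in polynomial time. Draw $O(\varepsilon^{-2}\ln(K/\varepsilon))$ fresh samples from $M$ and from each candidate. With probability at least $1-\varepsilon/2$, these give every $d(Q)$ to within $\varepsilon/8$.

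The candidate $\hat M$ with the smallest estimate has $d(\hat M)\le d(Q^*)+\varepsilon/4$. Hence

$$\mathrm{TV}(\hat M,M)\le d(\hat M)+d(Q^*)+\mathrm{TV}(Q^*,M)\le3\cdot\frac\varepsilon6+\frac\varepsilon4<\varepsilon.\qquad∎$$

## 4 Related work

The closest work is on mixtures of Mallows models. Awasthi et al. (2014) gave a polynomial-time algorithm for two components. Liu and Moitra (2018) handled any fixed number, recovering the parameters when the components are separated from each other and from the uniform distribution. As in Theorem 1, their exponent is polynomial in $k$. Mao and Wu (2022) reduced the sample size to logarithmic in $n$ when the components share a known dispersion. These results recover the reference permutations exactly. Ours apply to a much larger class, in which that is impossible in general, and recover the distribution instead.

Two ideas in Section 3.3 come from Liu and Moitra: conditioning on consecutive blocks produces a product distribution, and product test functions can then remove components. Proposition 4 and Lemma 4 are nested versions of these ideas. The plan of guessing a few parameters, solving for the rest and selecting from a list follows the algorithm of Feldman et al. (2008) for mixtures of product distributions. The new ingredients are the rigidity statement of Proposition 2 and the construction of compatible probes from a single observed permutation.

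For hierarchical models, Meek and Meilă (2014) maximize the likelihood of one RIM by dynamic programming when its reference permutation is given. Mannila and Meek (2000) fit mixtures of series-parallel orders by greedy search. Huang and Guestrin (2012) study structure learning for a single riffle independent model, with guarantees for recovering a split under a third-order connectivity condition. We know of no earlier polynomial-time guarantee for mixtures of RIMs with unknown trees, even for two components.

STRUCTBYINTERVALS adapts the top-down method used for tree constraints by Aho et al. (1981) and for the cograph sandwich problem by Golumbic et al. (1995). A variant of Lemma 3 can also be derived from the spectral gap bound of Greaves and Zhu (2026) for adjacent transpositions. The proof given here does not use it.

## 5 Discussion

The results are theoretical. We report no experiments, and the exponents are too large for LISTSEARCH to be practical as written.

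Some growth of the exponent with $k$ is unavoidable in Theorem 2. Fix a perfect matching of the items and let $k=2^m$. Choosing $m$ matched pairs and an order for each defines a RIM with parameters $0$ and $\infty$. For every choice of the pairs, the uniform distribution is the equal mixture of the $k$ resulting models. All these RIMs are at distance at least $1/2$ from one another. For fixed $k$ and small $\varepsilon$, a valid list must therefore have size $\Omega(n^{\log_2k})$. The best possible exponent remains open.

## References

Aho, A. V., Sagiv, Y., Szymanski, T. G., & Ullman, J. D. (1981). Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM Journal on Computing*, 10.

Awasthi, P., Blum, A., Sheffet, O., & Vijayaraghavan, A. (2014). Learning mixtures of ranking models. *NIPS 27*.

Babington Smith, B. (1950). Discussion of Professor Ross's paper. *Journal of the Royal Statistical Society B*, 12.

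Feldman, J., O'Donnell, R., & Servedio, R. A. (2008). Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37.

Golumbic, M. C., Kaplan, H., & Shamir, R. (1995). Graph sandwich problems. *Journal of Algorithms*, 19.

Greaves, G. R. W., & Zhu, H. (2026). Spectral gap of biased adjacent-transposition chains. arXiv:2603.26303.

Huang, J., & Guestrin, C. (2012). Uncovering the riffled independence structure of ranked data. *Electronic Journal of Statistics*, 6.

Liu, A., & Moitra, A. (2018). Efficiently learning mixtures of Mallows models. *FOCS*.

Mannila, H., & Meek, C. (2000). Global partial orders from sequential data. *KDD*.

Mao, C., & Wu, Y. (2022). Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Annals of Statistics*, 50.

Meek, C., & Meilă, M. (2014). Recursive inversion models for permutations. *NIPS 27*.

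Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.
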